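\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\e}{{\bf e}}
\newcommand{\0}{{\bf 0}}
\newcommand{\w}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bu}{{\bf u}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bs}{{\bf s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Feasibility and Solution Bounds of Pseudo-monotone Polynomial and Tensor Complementarity Problems}
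\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A strictly feasible pseudo-monotone complementarity problem is solvable, but a feasible one need not be. We prove that feasibility suffices when the map is real analytic and pseudo-monotone on the whole space, and that the solution set is then a polyhedron. If the map is a rational polynomial map of fixed degree and bit length $L$, every vertex of this polyhedron has norm at most $2^{\poly(L)}$. Hence every feasible problem of this kind can be solved to residual $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$. The existence theorem and the bound hold for variational inequalities over arbitrary polyhedra. Both fail, even for tensor complementarity problems, if pseudo-monotonicity is assumed only on the nonnegative orthant. For tensors that are monotone on the orthant, every solvable problem still has a solution of norm at most $2^{\poly(L)}$.
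\vspace{3mm}

\noindent {\bf Key words:} Tensor complementarity, polynomial complementarity, pseudo-monotone map, feasible vector, solution bound.
\vspace{3mm}

\noindent {\bf AMS subject classifications:} 90C33, 47H05, 90C60, 15A69.
\end{abstract}

\section{Introduction}

The nonlinear complementarity problem asks for a vector $\x\geq\0$ with $F(\x)\geq\0$ and $\x^\top F(\x)=0$. When $F$ is affine with a positive semi-definite matrix, the theory rests on three facts (Cottle \cite{C64}; Cottle, Pang and Stone \cite{CPS}). Every feasible problem is solvable. The solution set is a polyhedron. For rational data of bit length $L$, its vertices have norm at most $2^{\poly(L)}$, which tells a polynomial-time algorithm where to search.

Much less survives for nonlinear maps. Mor\'e \cite{M74} and Karamardian \cite{K76} studied when a feasible vector guarantees a solution. In particular, a continuous pseudo-monotone problem is solvable if it is \emph{strictly} feasible. Megiddo \cite{M77} showed that strictness cannot be dropped, even for a quadratic map that is monotone on the nonnegative orthant. Gowda \cite{G90} showed that it can be dropped for affine pseudo-monotone maps.

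The tensor complementarity problem (Song and Qi \cite{SQ1}) and the polynomial complementarity problem (Gowda \cite{G17}) lie between the linear and the general problem. Song and Yu \cite{SY} asked which good properties the algebraic structure provides. They characterized the tensors for which the problem is always feasible, and those for which the solution set is always bounded. For strictly semi-positive tensors they bounded the solutions by means of a quantity $\beta(\A)$ (see also \cite{SQ2}), and they showed that this class is not covered by the pseudo-monotone existence theorem. The solutions in their class can be doubly exponentially large (Example \ref{ex:ssp}). A singly exponential bound was recently obtained by Slot, Steurer and Wiedmer \cite{SSW} when $F$ is the gradient of a polynomial that is convex on $\R^n$. Their result was new already for quartics.

In this paper we show that all three facts hold for polynomial maps of fixed degree that are pseudo-monotone on $\R^n$ (Theorems \ref{th:exist}, \ref{th:poly} and \ref{th:bound}). The first two need only analyticity. For fixed degree, this extends the bound of \cite{SSW} to maps that need not be gradients, or monotone, or even positive multiples of monotone maps. The proof in \cite{SSW} uses a strongly convex lower bound obtained from the Hessian, and no such bound is available here. We work only with signs. The main tool is a rigidity lemma: if $\bv^\top F$ vanishes on one line with direction $\bv$, then it has the sign of an affine function on the whole space. The closest earlier ideas are the faithful convexity of analytic convex functions (Rockafellar \cite{R71}) and the description of pseudo-affine maps by Bianchi, Hadjisavvas and Schaible \cite{BHS}.

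Section 2 collects definitions and known facts. In Section 3 we prove the rigidity lemma, the existence theorem and the bound, and then determine what remains true for tensors when the hypothesis is imposed only on the orthant. Section 4 lists open questions.

\section{Preliminaries}

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, $\e_i$ is the $i$th unit vector, and $\e=(1,\dots,1)^\top$. We write $\x\sim\y$ if $\x=c\y$ for some $c>0$. The set of real tensors of order $m$ and dimension $n$ is $T_{m,n}$, and
$$(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
Every homogeneous polynomial map of degree $m-1$ has this form. The recession cone of a nonempty polyhedron $P$ is denoted by $P_\infty$.

\begin{definition}
Let $F:\R^n\to\R^n$, and let $P\subset\R^n$ be a nonempty polyhedron.
\begin{itemize}
\item[(i)] The problem VI$(F,P)$ is to find $\x\in P$ with $(\y-\x)^\top F(\x)\geq0$ for all $\y\in P$. A vector $\x\in P$ is {\bf feasible} iff $\bv^\top F(\x)\geq0$ for all $\bv\in P_\infty$. The problem is feasible iff such a vector exists.
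\item[(ii)] The complementarity problem NCP$(F)$ is VI$(F,\R^n_+)$. Its feasible vectors are those with $\x\geq\0$ and $F(\x)\geq\0$. Such a vector is {\bf strictly feasible} iff $F(\x)>\0$. When $F(\x)=\q+\A\x^{m-1}$ we write TCP$(\A,\q)$.
\item[(iii)] $F$ is {\bf monotone} on a set iff $(\y-\x)^\top(F(\y)-F(\x))\geq0$ for all $\x,\y$ in the set. It is {\bf pseudo-monotone} on the set iff, for all such $\x,\y$,
\begin{equation}\label{eq:pm}
(\y-\x)^\top F(\x)\geq0\ \Rightarrow\ (\y-\x)^\top F(\y)\geq0.
\end{equation}
\end{itemize}
\end{definition}

Exchanging $\x$ and $\y$ shows that (\ref{eq:pm}) also holds with both inequalities strict.

Let $E=\{\ba+T\bs\}$ be an affine subspace, where $T$ has independent columns. The {\bf restriction} of $F$ to $E$ is the map $\bs\mapsto T^\top F(\ba+T\bs)$. It inherits pseudo-monotonicity and analyticity. For $P\subset E$, passing to the restriction preserves feasible vectors and solutions.

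\begin{definition}{\rm(\cite{SQ1,SY})}
A tensor $\A\in T_{m,n}$ is
\begin{itemize}
\item[(i)] an {\bf S-tensor} iff $\A\x^{m-1}>\0$ for some $\x>\0$;
\item[(ii)] a {\bf Q-tensor} iff TCP$(\A,\q)$ is solvable for every $\q$;
\item[(iii)] an {\bf R$_0$-tensor} iff $\0$ is the only solution of TCP$(\A,\0)$;
\item[(iv)] {\bf (strictly) semi-positive} iff each nonzero $\x\geq\0$ has an index $i$ with $x_i>0$ and $(\A\x^{m-1})_i\geq0$ $(>0)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:Q}{\rm(\cite{SQ1,SY})}
Semi-positive R$_0$-tensors are Q-tensors, and Q-tensors are S-tensors.
\end{lemma}

The next lemma is standard; see \cite{Cr97} and \cite[Chapter 2]{FP}.

\begin{lemma}\label{le:minty}
Let $F$ be continuous and pseudo-monotone on $P$.
\begin{itemize}
\item[(i)] A vector $\x\in P$ solves VI$(F,P)$ if and only if $(\y-\x)^\top F(\y)\geq0$ for all $\y\in P$. In particular, the solution set is closed and convex.
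\item[(ii)] If there is no solution, then some nonzero $\bv\in P_\infty$ satisfies $\bv^\top F(\y)\leq0$ for all $\y\in P$.
\end{itemize}
\end{lemma}

Part (i) is Minty's lemma. For (ii), let $\x^k$ solve the problem on the compact set $\{\x\in P;\|\x\|\leq k\}$. Then $\|\x^k\|=k$, since otherwise $\x^k$ solves VI$(F,P)$. For fixed $\y\in P$ and large $k$ we have $(\y-\x^k)^\top F(\y)\geq0$, so any limit point of $\x^k/k$ can serve as $\bv$.

In quantitative statements, $F$ is a polynomial map of degree at most $d$, and $d\geq1$ is fixed. The coefficients of $F$ and of the inequalities defining $P$ are rational, and $L\geq n$ is their total bit length. We write $\poly(L)$ for a polynomial in $L$ that depends only on $d$. A rational object is {\bf short} if its bit length is at most $\poly(L)$, and a subspace is short if it has a short basis. The letter $C$ denotes a number between $1$ and $2^{\poly(L)}$, which may change from line to line. Since $d$ is fixed, a restriction of $F$ with short $\ba$ and $T$ is short.

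\begin{lemma}\label{le:lin}{\rm(Hoffman \cite{H52}; Schrijver \cite[Chapters 3 and 10]{Sch})}
Let $B$ be a short matrix, and let $Q=\{\z;B\z\leq\bb\}$ be nonempty, with $\bb$ real. Then
$$\dist(\x,Q)\leq C\|(B\x-\bb)_+\|\quad\mbox{for all }\x.$$
In particular, $\dist(\x,\ker B)\leq C\|B\x\|$. The subspace $\ker B$ is short. If $\bb$ is short, then $Q$ is generated by finitely many points and directions, each of which is short.
\end{lemma}

We also use the set $Y_k=\{\y\in\mathbb{Z}^k;\ \y\geq\0,\ \e^\top\y\leq d\}$. It has $\binom{k+d}{d}$ elements, and a polynomial of degree at most $d$ that vanishes on it is zero.

\begin{lemma}\label{le:alg}{\rm(Anagnostides, Farina, Sandholm and Zhang \cite[Theorem 1.5]{AFSZ})}
Let $X=[-1,1]^n$. Let $\Phi:X\to\R^n$ be computable in polynomial time, with norm and Lipschitz constant at most $\kappa$. Suppose some $\x^*\in X$ satisfies $(\y-\x^*)^\top\Phi(\y)\geq0$ for all $\y\in X$. Then one can compute $\x\in X$ with $(\y-\x)^\top\Phi(\x)\geq-\eta$ for all $\y\in X$, in time polynomial in $n$, $\log\kappa$ and $\log(1/\eta)$.
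\end{lemma}

\section{Solution of the pseudo-monotone problem}

\subsection{Null lines of a pseudo-monotone analytic map}

In this subsection $F$ is real analytic and pseudo-monotone on $\R^n$. Put
$$f_\bv(\y)=\bv^\top F(\y).$$
By (\ref{eq:pm}) and its strict form, the sign of $f_\bv(\x+t\bv)$ is nondecreasing in $t$. We call the line $\x+\R\bv$ {\bf null} if $f_\bv$ vanishes on it, and we allow $\bv=\0$. Two observations will be used repeatedly.
\begin{itemize}
\item[(N1)] If $f_\bv$ has a zero on $\x+\R\bv$ and this line is not null, then the zero is unique, and $f_\bv$ is negative before it and positive after it.
\item[(N2)] If $F$ vanishes on $\x+\R\bv$, then $f_\bv\equiv0$ on $\R^n$.
\end{itemize}
The first follows from analyticity. For the second, (\ref{eq:pm}) gives $(\y-\x-t\bv)^\top F(\y)\geq0$ for all $t\in\R$ and all $\y$.

\begin{lemma}\label{le:null}
Suppose that $\x+\R\bv$ is null and $F(\x)\neq\0$. Let $\w=-\nabla f_\bv(\x)$. Then $\w^\top\bv=0$, and
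\begin{itemize}
\item[(i)] $F(\x+t\bv)\sim F(\x)+t\w$ for all $t\in\R$;
\item[(ii)] $\sgn f_\bv(\y)=-\sgn\w^\top(\y-\x)$ for all $\y\in\R^n$.
\end{itemize}
\end{lemma}

{\it Proof} Differentiating $f_\bv$ along the line gives $\w^\top\bv=0$.

(i) Fix $t$ and a vector $\bu$ with $\bu^\top(F(\x)+t\w)>0$. For small $\varepsilon>0$,
$$(t\bv+\varepsilon\bu)^\top F(\x-\varepsilon\bu)=\varepsilon\,\bu^\top(F(\x)+t\w)+o(\varepsilon)>0.$$
Apply the strict form of (\ref{eq:pm}) to the points $\x-\varepsilon\bu$ and $\x+t\bv$. Since the line is null, we get $\bu^\top F(\x+t\bv)>0$. This proves (i) when $F(\x)+t\w\neq\0$. If $F(\x)+t_0\w=\0$, then $\w\neq\0$ and $F(\x+t\bv)\sim(t-t_0)\w$ for $t\neq t_0$. So $F(\x+t_0\bv)=\0$ by continuity.

(ii) By (i) and (\ref{eq:pm}), applied to $\x+t\bv$ and $\y$,
\begin{equation}\label{eq:imp}
(\y-\x)^\top(F(\x)+t\w)\geq0\ \Rightarrow\ t f_\bv(\y)\leq(\y-\x)^\top F(\y).
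\end{equation}
If $\w=\0$, the hypothesis of (\ref{eq:imp}) holds on a half-space for all $t$. Thus $f_\bv$ vanishes there, and $f_\bv\equiv0$ by analyticity.

Let $\w\neq\0$, so that $f_\bv\not\equiv0$. Let $t\to\pm\infty$ in (\ref{eq:imp}). We find that $f_\bv\leq0$ where $\w^\top(\y-\x)>0$, and $f_\bv\geq0$ where $\w^\top(\y-\x)<0$. Hence $f_\bv$ vanishes on the hyperplane between these half-spaces.

Suppose $f_\bv(\y)=0$ for some $\y$ off this hyperplane. The line $\y+\R\bv$ stays in one open half-space, so it is null by (N1). By (N2) it contains a point $\y'$ with $F(\y')\neq\0$. This point is a local extremum of $f_\bv$, so $\nabla f_\bv(\y')=\0$. The case $\w=\0$, applied at $\y'$, gives $f_\bv\equiv0$, a contradiction. \qed

\begin{lemma}\label{le:zero}
Let $\Lambda$ be the subspace $\{\bv;f_\bv\equiv0\}$. Then $F(\y+\bv)\sim F(\y)$ for all $\y\in\R^n$ and $\bv\in\Lambda$. The zero set of $F$ is empty or a translate of $\Lambda$.
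\end{lemma}

{\it Proof} If one of $F(\y)$ and $F(\y+\bv)$ is nonzero, apply Lemma \ref{le:null}(i) at that point with $\w=\0$. This proves the first assertion, and so the zero set is invariant under $\Lambda$.

Now let $\x$ and $\x+\bv$ be distinct zeros of $F$. The line through them is null by (N1). By Lemma \ref{le:null}(i), $F$ either vanishes on this line or has at most one zero on it. So $F$ vanishes on it, and $\bv\in\Lambda$ by (N2). \qed

\subsection{Feasibility, solvability and the solution set}

\begin{theorem}\label{th:exist}
Let $F$ be real analytic and pseudo-monotone on $\R^n$, and let $P$ be a nonempty polyhedron. Then VI$(F,P)$ is solvable if and only if it is feasible. In particular, NCP$(F)$ is solvable if and only if $F(\x)\geq\0$ for some $\x\geq\0$.
\end{theorem}

{\it Proof} Every solution is feasible. We prove the converse by induction on $n$, the case $n=0$ being trivial. By restriction, the induction hypothesis covers every polyhedron contained in a hyperplane.

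Let $\x$ be feasible, and suppose there is no solution. Then $F$ has no zero in $P$. By Lemma \ref{le:minty}(ii), $f_\bv\leq0$ on $P$ for some nonzero $\bv\in P_\infty$. Feasibility gives $f_\bv(\x)=0$. Since $f_\bv(\x+t\bv)\leq0$ for $t>0$, the line $\x+\R\bv$ is null by (N1). Let $\w=-\nabla f_\bv(\x)$.

{\it Case 1: $\w=\0$.} Then $f_\bv\equiv0$ by Lemma \ref{le:null}. Let $\pi$ be the orthogonal projection onto $\bv^\perp$. By Lemma \ref{le:zero},
$$\sgn\bu^\top F(\y)=\sgn(\pi\bu)^\top F(\pi\y)\quad\mbox{for all }\bu,\y.$$
The polyhedron $\pi P$ has recession cone $\pi P_\infty$, so $\pi\x$ is feasible for VI$(F,\pi P)$. By induction this problem has a solution $\pi\y$ with $\y\in P$. Then $\y$ solves VI$(F,P)$, a contradiction.

{\it Case 2: $\w\neq\0$.} By Lemma \ref{le:null}(ii), $\w^\top(\z-\x)\geq0$ for all $\z\in P$, and the zero set of $f_\bv$ is the hyperplane $H=\{\z;\w^\top(\z-\x)=0\}$. The vector $\x$ is feasible for VI$(F,P\cap H)$, so this problem has a solution $\y$ by induction.

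The line $\y+\R\bv$ lies in $H$, so it is null, and $F(\y)\neq\0$. Put $\w'=-\nabla f_\bv(\y)$. Lemma \ref{le:null}(ii), applied at $\x$ and at $\y$, gives $\w'\sim\w$. Thus $\y$ solves the linear program
$$\min\{\z^\top F(\y);\ \z\in P,\ (\z-\y)^\top\w'\leq0\}.$$
By linear programming duality, there is $t\geq0$ such that $\y$ minimizes $\z^\top(F(\y)+t\w')$ over $P$. This linear function is constant in the direction $\bv$, so $\y+t\bv\in P$ also minimizes it. But $F(\y+t\bv)\sim F(\y)+t\w'$ by Lemma \ref{le:null}(i). Hence $\y+t\bv$ solves VI$(F,P)$, a contradiction. \qed

\begin{theorem}\label{th:poly}
Under the hypotheses of Theorem \ref{th:exist}, the solution set of VI$(F,P)$ is a polyhedron.
\end{theorem}

{\it Proof} We may assume that the solution set $\Sigma$ is nonempty. It is convex. Take $\bar\x$ in its relative interior, and let $P'$ be the face of $P$ having $\bar\x$ in its relative interior. Then $\Sigma\subset P'$. Let $E=\ba+E_0$ be the affine hull of $P'$, where $E_0$ is a linear subspace, and put
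$$Z=\{\z\in E;\ F(\z)\perp E_0\}.$$
Let $\z\in\Sigma$ and $\y\in P'$. Then $(\y-\z)^\top F(\z)\geq0$, and $(\z-\bar\x)^\top F(\z)\geq0$ by Lemma \ref{le:minty}(i). So $(\y-\bar\x)^\top F(\z)\geq0$ for all $\y\in P'$, which forces $F(\z)\perp E_0$. Thus $\Sigma\subset Z$. Lemma \ref{le:zero}, applied to the restriction of $F$ to $E$, shows that for any $\x^0\in Z$,
$$Z=\x^0+\Lambda_E,\qquad \Lambda_E=\{\bv\in E_0;\ f_\bv=0\mbox{ on }E\}.$$

Let $U$ consist of finitely many points and directions that generate the polyhedron $P-\ba$. For $\z\in Z$ we have $(\y-\z)^\top F(\z)=(\y-\ba)^\top F(\z)$. Therefore
$$\Sigma=\{\z\in Z\cap P;\ \bu^\top F(\z)\geq0\mbox{ for all }\bu\in U\}.$$
If $F$ vanishes on $Z$, then $\Sigma=Z\cap P$. Otherwise fix $\x\in Z$ with $F(\x)\neq\0$. For $\bv\in\Lambda_E$ the line $\x+\R\bv$ is null. The vector $\w(\bv)=-\nabla f_\bv(\x)$ is linear in $\bv$ and orthogonal to $E_0$. By Lemma \ref{le:null},
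\begin{align*}
\sgn\bu^\top F(\x+\bv)&=\sgn\big(\bu^\top F(\x)+\bu^\top\w(\bv)\big),\\
\sgn\bv^\top F(\ba\pm\bu)&=\mp\sgn\bu^\top\w(\bv).
\end{align*}
So for each $\bu\in U$, the three linear forms
\begin{equation}\label{eq:forms}
-\bu^\top\w(\bv),\qquad \bv^\top F(\ba+\bu),\qquad -\bv^\top F(\ba-\bu)
\end{equation}
on $\Lambda_E$ are positive multiples of one another.

If these forms are zero, then $\bu^\top F$ has constant sign on $Z$. As $\Sigma\neq\emptyset$, the condition given by $\bu$ can be dropped. Let $U'$ be the set of the remaining $\bu$. For each of them there is a real number $b_\bu$ with
\begin{equation}\label{eq:bu}
\sgn\bu^\top F(\z)=\sgn\big(b_\bu-(\z-\x^0)^\top F(\ba+\bu)\big)\quad\mbox{for all }\z\in Z.
\end{equation}
Taking $U'=\emptyset$ when $F$ vanishes on $Z$, we have in all cases
\begin{equation}\label{eq:sol}
\Sigma=\{\z\in P;\ \z-\x^0\in\Lambda_E,\ (\z-\x^0)^\top F(\ba+\bu)\leq b_\bu\mbox{ for }\bu\in U'\}.
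\end{equation}
This is a polyhedron. \qed

The next two examples show that analyticity cannot be replaced by smoothness, and that the theorems cannot be reduced to the monotone case by rescaling $F$.

\begin{example}
Let $\sigma$ be a $C^\infty$ convex function with $\sigma=0$ on $(-\infty,0]$ and $0<\sigma'<1$ on $(0,\infty)$. Let $F$ be the gradient of the convex function $x_1+\sigma(\exp(-x_2)-x_1)$. It is monotone on $\R^2$, and $(2,0)^\top$ is feasible for NCP$(F)$. Since $F_1>0$, a solution must have $x_1=0$. But then $F_2<0$, so there is no solution.
\end{example}

\begin{example}
Let $J\y=(-y_2,y_1)^\top$ and $F(\y)=\|\y\|^4J\y+y_1^2y_2^2\,\y$. If $\y$ has argument $\theta$, then $F(\y)$ has argument
$$\omega(\theta)=\theta+\frac\pi2-\arctan\Big(\frac14\sin^22\theta\Big).$$
Here $\omega'\geq\frac12$ and $\omega(\theta+\pi)=\omega(\theta)+\pi$. On a line $\x+\R\bv$ that misses the origin, $\omega$ runs monotonically through an open interval of length $\pi$. So $f_\bv$ has at most one zero on the line. If $v_1v_2\neq0$, its sign goes from negative to positive. If $v_1v_2=0$, both limiting directions of $F$ are orthogonal to $\bv$, and there is no zero. Finally, $f_\bv(t\bv)=t^5v_1^2v_2^2\|\bv\|^2$. Thus $F$ is pseudo-monotone on $\R^2$.

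Suppose $G=cF$ were monotone for some positive function $c$. Write $G(t\e_1)=\alpha(t)t\e_2$ and $G(s\e_2)=-\gamma(s)s\e_1$ for $s,t\neq0$. Monotonicity gives $ts(\gamma(s)-\alpha(t))\geq0$. The four sign patterns of $(t,s)$ force $\alpha$ and $\gamma$ to equal one constant $\kappa$. Hence $(\y-\z)^\top(G(\y)-\kappa J\y)\geq0$ for all $\z$ on the two axes, and so $G(\y)=\kappa J\y$ everywhere. This contradicts $\e^\top F(\e)>0$.
\end{example}

\subsection{Global upper bounds for polynomial maps}

We first treat the equation $F(\x)=\0$. The idea is to confine a large zero to the neighborhood of smaller and smaller subspaces. Each step lowers a degree, so the number of steps does not depend on $n$.

\begin{proposition}\label{pr:zero}
Let $F$ be a rational polynomial map of degree at most $d$ that is pseudo-monotone on $\R^n$. If $F$ has a zero, then it has a zero of norm at most $2^{\poly(L)}$.
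\end{proposition}

{\it Proof} The subspace $\Lambda$ of Lemma \ref{le:zero} is short, and $F$ takes its values in $\Lambda^\perp$. After restricting to $\Lambda^\perp$, we may assume that $F$ has exactly one zero $\x^*$. Then $f_\bv\not\equiv0$ for all $\bv\neq\0$. We may also assume that $R=\|\x^*\|\geq1$.

For $0<\delta\leq1$, call a short subspace $N$ {\it $\delta$-close} if $\dist(\x^*,N)\leq CR^{1-\delta}$. The space $\R^n$ is $1$-close. Let $N\neq\{\0\}$ be $\delta$-close, and let $\bv^*$ be the orthogonal projection of $\x^*$ onto $N$. By (\ref{eq:pm}), $(\z-\x^*)^\top F(\z)\geq0$ for all $\z\in\R^n$. Hence
\begin{equation}\label{eq:key}
f_{\bv^*}(\z)\leq(\z-\x^*+\bv^*)^\top F(\z)\leq C(1+\|\z\|)^{d+1}R^{1-\delta}.
\end{equation}
The polynomial $\bv^\top F(\y+\bu)$ in $(\y,\bu,\bv)\in\R^n\times N\times N$ is nonzero. Let $k=k(N)\leq d$ be its degree in $\bu$, and let $h(\y,\bu,\bv)$ be its homogeneous part of degree $k$ in $\bu$.

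\medskip
{\it Step 1. If $k$ is odd, then $N'=\{\bv\in N;\ h(\cdot,\cdot,\bv)\equiv0\}$ is $\delta/(d+1)$-close.}

Let $(\y,\bu)$ run through $Y_{n+\dim N}$, where $\bu$ is expressed in a short basis of $N$. Put $\z=\y\pm\rho\bu$ in (\ref{eq:key}), with $\rho\geq1$. The left side differs from $\pm\rho^kh(\y,\bu,\bv^*)$ by at most $C\rho^{k-1}R$. So
$$|h(\y,\bu,\bv^*)|\leq C\big(\rho^{-1}R+\rho^dR^{1-\delta}\big).$$
For $\rho=R^{\delta/(d+1)}$, the right side is at most $CR^{1-\delta/(d+1)}$. The short linear equations $h(\y,\bu,\bv)=0$ define $N'$ inside $N$, so the claim follows from Lemma \ref{le:lin}. By construction, $N'=\{\0\}$ or $k(N')<k(N)$.

\medskip
{\it Step 2. If $k$ is even, there are affine functions $\ell_\bv$, depending linearly on $\bv\in N$, such that $\sgn f_\bv=\sgn\ell_\bv$ on $\R^n$.}

We first show that $h(\y,\bv,\bv)$ is not the zero polynomial. Fix $\y$ with $h(\y,\cdot,\cdot)\not\equiv0$. Apply (\ref{eq:pm}) to $\y+\rho\bu$ and $\y+\rho\bv$, and let $\rho\to\infty$. For $\bu,\bv\in N$ we get
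$$h(\y,\bu,\bv-\bu)>0\ \Rightarrow\ h(\y,\bv,\bv-\bu)\geq0.$$
If $h(\y,\bv,\bv)$ vanished identically, this would say that $h(\y,\bu,\bv)>0$ implies $h(\y,\bv,\bu)\leq0$. Since $k$ is even, we may replace $\bu$ by $-\bu$, so it also implies $h(\y,\bv,\bu)\geq0$. Then $h(\y,\bv,\bu)$ vanishes on a nonempty open subset of $N\times N$, contrary to the choice of $\y$.

It follows that for a dense set of $(\y,\bv)\in\R^n\times N$, the polynomial $t\mapsto f_\bv(\y+t\bv)$ has the even degree $k$. Its sign is nondecreasing, and hence constant. By continuity, $f_\bv(\y)f_\bv(\y+t\bv)\geq0$ for all $\y\in\R^n$, $\bv\in N$ and $t\in\R$. By (N1),
\begin{equation}\label{eq:allnull}
\bv\in N,\ f_\bv(\y)=0\ \Rightarrow\ \y+\R\bv\mbox{ is null}.
\end{equation}
In particular, $h(\x^*,\bv,\bv)=0$ for all $\bv\in N$. If $N$ were $\R^n$, then $h$ would not depend on $\y$, and $h(\y,\bv,\bv)$ would vanish identically. Thus $s=\dim N<n$.

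Let $\bv_1,\dots,\bv_s$ be a short basis of $N$, and write $f_j=f_{\bv_j}$. The line $\x^*+\R\bv_j$ is null. By Lemma \ref{le:null}(ii), applied at $\x^*+\bv_j$, the zero set of $f_j$ is a hyperplane through $\x^*$. Since $s<n$, these hyperplanes have a common point $\x\neq\x^*$. Then $F(\x)\neq\0$, and $\x+\R\bv$ is null for every $\bv\in N$ by (\ref{eq:allnull}). By Lemma \ref{le:null}(ii), we may take $\ell_\bv(\y)=\nabla f_\bv(\x)^\top(\y-\x)$.

\medskip
{\it Step 3. If $k$ is even, then $\{\0\}$ is $\delta$-close.}

Write $\ell_j=\ell_{\bv_j}$. These functions have a common zero, and no nontrivial combination of them vanishes identically. So their linear parts are independent. We claim that they have a common zero $\y^0$ with $\|\y^0\|\leq C$.

If $s=1$, choose a coordinate axis on which $\ell_1$ is not constant. On this axis, $f_1$ is a nonzero short polynomial in one variable with a real root. Cauchy's bound for roots gives the claim.

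If $s\geq2$, Step 2 gives $(f_1(\y),\dots,f_s(\y))\sim(\ell_1(\y),\dots,\ell_s(\y))$ for every $\y$. Consider the polynomial identities
$$f_1p_j=f_jp_1\qquad(2\leq j\leq s)$$
as a short homogeneous linear system for the coefficients of affine functions $p_1,\dots,p_s$. It has the nonzero solution $p_j=\ell_j$, so it has a short nonzero solution $(p_j)$. As $f_1\not\equiv0$, we get $\ell_1p_j=\ell_jp_1$. The irreducible polynomial $\ell_1$ does not divide $\ell_2$, so $p_1=c\ell_1$ for a constant $c$. Then $p_j=c\ell_j$ for all $j$, and $c\neq0$. Thus the common zeros of the $\ell_j$ are the solutions of a short consistent linear system, and the claim follows.

Since $\ell_{\bv^*}(\y^0)=0$, there is a diagonal matrix $D$ with diagonal entries $\pm1$ such that $\ell_{\bv^*}\geq0$ on $\y^0+D\R^n_+$. Choose an integer point $\y^1$ in this set with $\|\y^1\|\leq C$. By Step 2 and (\ref{eq:key}),
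$$0\leq f_{\bv^*}(\z)\leq CR^{1-\delta}\quad\mbox{for all }\z\in\y^1+DY_n.$$
The linear map $\bv\mapsto(f_\bv(\z))_{\z\in\y^1+DY_n}$ is short and injective. Lemma \ref{le:lin} gives $\|\bv^*\|\leq CR^{1-\delta}$, which proves Step 3.

\medskip
Now start from $N=\R^n$, and apply Step 1 as long as $N\neq\{\0\}$ and $k(N)$ is odd. This happens at most $d$ times, so all subspaces stay short and all constants stay below $2^{\poly(L)}$. Apply Step 3 if the last subspace is nonzero. We obtain $R\leq CR^{1-\delta}$ with $\delta\geq(d+1)^{-d}$. Hence $R\leq C^{1/\delta}\leq2^{\poly(L)}$. \qed

\begin{theorem}\label{th:bound}
Let $F$ be a rational polynomial map of degree at most $d$ that is pseudo-monotone on $\R^n$, and let $P$ be a rational polyhedron. If VI$(F,P)$ is feasible, then its solution set is a nonempty polyhedron, and each minimal face of it contains a vector $\x$ with
$$\|\x\|\leq2^{\poly(L)}.$$
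If the solution set is bounded, then every solution satisfies this bound. This applies in particular to a strictly feasible NCP$(F)$.
\end{theorem}

{\it Proof} By Theorems \ref{th:exist} and \ref{th:poly}, the solution set $\Sigma$ is nonempty and has the form (\ref{eq:sol}). Since $E$ is the affine hull of a face of $P$, we may take $\ba$, $E_0$ and each $\bu\in U$ to be short. Then $\Lambda_E$ and each $F(\ba\pm\bu)$ are short. By Proposition \ref{pr:zero}, applied to the restriction of $F$ to $E$, we may take $\|\x^0\|\leq C$.

It remains to bound $b_\bu$ for $\bu\in U'$. By (\ref{eq:forms}), there is $\theta>0$ with $\bv^\top F(\ba-\bu)=-\theta\,\bv^\top F(\ba+\bu)$ on $\Lambda_E$. Evaluating at a suitable basis vector of $\Lambda_E$ shows that $\theta$ is short. Choose $\z\in Z$ with $(\z-\x^0)^\top F(\ba+\bu)=b_\bu$. By (\ref{eq:bu}), $(\ba\pm\bu-\z)^\top F(\z)=0$. So (\ref{eq:pm}) gives $(\ba\pm\bu-\z)^\top F(\ba\pm\bu)\geq0$, that is,
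$$b_\bu\leq(\ba+\bu-\x^0)^\top F(\ba+\bu),\qquad -\theta b_\bu\leq(\ba-\bu-\x^0)^\top F(\ba-\bu).$$
Hence $|b_\bu|\leq C$.

Thus $\Sigma=\{\z;B\z\leq\bb\}$, where each row of $B$ is short and each entry of $\bb$ has absolute value at most $C$. A minimal face is the solution set of at most $n$ of the corresponding equations. By Lemma \ref{le:lin}, it contains a vector of norm at most $C$.

A bounded polyhedron is the convex hull of its vertices, which gives the second assertion. If $\y$ is strictly feasible for NCP$(F)$, then every solution $\x$ satisfies $\x^\top F(\y)\leq\y^\top F(\y)$ with $F(\y)>\0$. So $\Sigma$ is bounded in this case. \qed

\begin{corollary}\label{co:alg}
Let $F$ be as in Theorem \ref{th:bound}, and let NCP$(F)$ be feasible. For $0<\varepsilon<1$, one can compute a rational vector $\x$ with
$$\x\geq\0,\qquad F(\x)\geq-\varepsilon\e,\qquad|\x^\top F(\x)|\leq\varepsilon$$
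in time polynomial in $L$ and $\log(1/\varepsilon)$.
\end{corollary}

{\it Proof} Theorem \ref{th:bound} gives an integer $r=2^{\poly(L)}$ such that some solution $\x^*$ lies in $[0,r-1]^n$. Put $X=[0,r]^n$ and $\eta=\varepsilon/(nr)$. On $X$, the norm and the Lipschitz constant of $F$ are at most $C$. By Lemma \ref{le:minty}(i), we may apply Lemma \ref{le:alg} after mapping $X$ affinely onto $[-1,1]^n$. It yields $\x\in X$ with $(\y-\x)^\top F(\x)\geq-\eta$ for all $\y\in X$.

Take $\y=\x^*+\e_i$ and add $(\x-\x^*)^\top F(\x)\geq0$. This gives $F_i(\x)\geq-\eta$, and hence $\x^\top F(\x)\geq-\varepsilon$. Taking $\y=\0$ gives $\x^\top F(\x)\leq\eta$. \qed

\subsection{Solution of the TCP$(\A,\q)$ with hypotheses on the orthant}

The results above apply to TCP$(\A,\q)$ when $\q+\A\x^{m-1}$ is pseudo-monotone on $\R^n$. We now impose hypotheses on $\R^n_+$ only. The first example is a homogeneous version of Megiddo's example \cite{M77}.

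\begin{example}\label{ex:meg}
Let $\q=(-1,1,0)^\top$ and
$$\A\x^2=\big(x_1^2+2x_3(x_1-x_2),\ -2x_3(x_1-x_2),\ -(x_1-x_2)^2\big)^\top.$$
This is the saddle map of $\frac13x_1^3+x_3(x_1-x_2)^2$, which on $\R^3_+$ is convex in $(x_1,x_2)$ and affine in $x_3$. So it is monotone on $\R^3_+$. The feasible vectors are the nonnegative vectors with $x_1=x_2\geq1$. At each of them $x_2(\q+\A\x^2)_2=x_2>0$, so there is no solution.
\end{example}

The next two examples use repeated squaring, a device usually attributed to Khachiyan (see \cite{SSW}). They show that neither pseudo-monotonicity on the orthant nor strict semi-positivity gives a singly exponential bound.

\begin{example}\label{ex:pm}
For $\z=(\xi,\lambda)\in\R^k\times\R^k$, put
$$g(\z)=\lambda_1(2-\xi_1)+\sum_{i=2}^k\lambda_i(\xi_{i-1}^2-\xi_i),\qquad\Phi=(\nabla_\xi g,-\nabla_\lambda g).$$
The quadratic map $\Phi$ is monotone on $\R^{2k}_+$. The vector $\z^*$ with $\xi_i=2^{2^{i-1}}$ and $\lambda=0$ solves NCP$(\Phi)$, and every feasible vector has $\xi_k\geq2^{2^{k-1}}$.

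For $\x=x_0(1,\z)$ define
$$\A\x^4=x_0^4\big(1-\z^\top\Phi(\z),\ \Phi(\z)\big),\qquad\q=(-1,\0).$$
This extends to a homogeneous quartic map that vanishes for $x_0=0$, so we obtain $\A\in T_{5,2k+1}$. Let $F(\x)=\q+\A\x^4$. For $\x=x_0(1,\z)$ and $\y=y_0(1,\z')$ with $x_0,y_0>0$, put $s=1/x_0$ and $s'=1/y_0$. Then
$$(\y-\x)^\top F(\x)=x_0^4y_0\big[(s'-s)(s^3-s^{-1})+(\z'-\z)^\top\Phi(\z)\big].$$
The map $(s,\z)\mapsto(s^3-s^{-1},\Phi(\z))$ is monotone on $(0,\infty)\times\R^{2k}_+$. So (\ref{eq:pm}) holds for such $\x,\y\geq\0$. It is immediate when $x_0y_0=0$, because $F=\q$ on $\{x_0=0\}$. Thus $F$ is pseudo-monotone on the orthant.

The vector $(1,\z^*)$ solves TCP$(\A,\q)$. Every feasible vector has $x_0\geq1$ and $\Phi(\z)\geq\0$, so its norm is at least $2^{2^{k-1}}$.
\end{example}

\begin{example}\label{ex:ssp}
Let $\q=(-1,0,\dots,0)^\top$ and $\A\x^2=(G_0,\dots,G_k)^\top$, where
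$$G_1=4x_1^2-x_0^2,\quad G_i=x_i^2+x_0x_i-x_{i-1}^2\ \ (2\leq i\leq k),\quad G_0=x_k^2-\sum_{i=1}^kG_i.$$
Suppose that $\x\geq\0$ and that $G_i\leq0$ whenever $x_i>0$. Then $G_i\leq0$ for all $i\geq1$. If $x_0>0$, then $G_0\leq0$ forces $x_k=0$ and $G_i=0$ for all $i\geq1$, and hence $x_{k-1}=\dots=x_0=0$, which is absurd. So $x_0=0$, and successively $x_1=\dots=x_k=0$. Thus $\A$ is strictly semi-positive, and TCP$(\A,\q)$ is solvable by Lemma \ref{le:Q}.

A solution has $G_i=0$ for $i\geq1$, and $x_k\geq1$. Then $x_1=x_0/2$ and $x_i\leq x_{i-1}^2/x_0$ for $i\geq2$, so $x_0\geq2^{2^{k-1}}$. In particular, the quantity $\beta(\A)$ in the bound $\|\x\|_\infty^{m-1}\leq\|(-\q)_+\|_\infty/\beta(\A)$ of \cite{SY} is doubly exponentially small here.
\end{example}

The map $\Phi$ in Example \ref{ex:pm} is monotone on the orthant and has only very large solutions. This cannot happen for a tensor. The use of Markov's inequality in the next proof is an analogue of a lemma on convex polynomials due to Ahmadi, Chaudhry and Zhang \cite{ACZ}, which is also used in \cite{SSW}.

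\begin{theorem}\label{th:tensor}
Let $m=d+1\geq3$, and let $\A\in T_{m,n}$ be rational. Suppose that $G(\x)=\A\x^{m-1}$ is monotone on $\R^n_+$. Let $S(\y)$ be the symmetric part of the Jacobian of $G$, and put $M=\sum_{\y\in Y_n}S(\y)$.
\begin{itemize}
\item[(i)] If $\q$ is rational and TCP$(\A,\q)$ is solvable, then it has a solution of norm at most $2^{\poly(L)}$, and the conclusion of Corollary \ref{co:alg} holds for it.
\item[(ii)] The S, Q and R$_0$ properties of $\A$ are equivalent. They hold if and only if the linear system $M\bv=\0$, $\bv\geq\0$, $\e^\top\bv=1$ has no solution.
\end{itemize}
\end{theorem}

{\it Proof} The matrix $S(\y)$ is positive semi-definite for $\y\geq\0$. So $M\bv=\0$ implies $S(\y)\bv=\0$ on $Y_n$, and hence on $\R^n$. Put $F=\q+G$ and
$$K=\{\bv\geq\0;\ M\bv=\0,\ \q^\top\bv\leq0\}.$$

Let $\x$ be a solution and let $\y\in Y_n$. The polynomial $\varphi(t)=(\x-\y)^\top F(\y+t(\x-\y))$ is nondecreasing on $[0,1]$, and $\varphi(1)\leq0$. Markov's inequality for the derivative of a polynomial gives
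$$(\x-\y)^\top S(\y)(\x-\y)=\varphi'(0)\leq d^2\big(\varphi(1)-\varphi(0)\big)\leq C(1+\|\x\|).$$
It follows that $\x^\top S(\y)\x\leq C(1+\|\x\|)$. Summing over $\y$, we obtain
\begin{equation}\label{eq:M}
\|M\x\|\leq C(1+\|\x\|)^{1/2}.
\end{equation}
Also $\q^\top\x=-\x^\top G(\x)\leq0$. By Lemma \ref{le:lin}, $\dist(\x,K)\leq C(1+\|\x\|)^{1/2}$.

Next we show that every nonnegative vector in $\x+\spn K$ is a solution. For $\bv\in\ker M$, put $g_\bv=-\bv^\top G$. From $S(\y)\bv=\0$ we get $\partial_\bv G=\nabla g_\bv$ and $\partial_\bv g_\bv=0$. So $\partial_\bv^2G=\0$, and
$$G(\y+t\bv)=G(\y)+t\nabla g_\bv(\y),\qquad S(\y+t\bv)=S(\y)+t\nabla^2g_\bv(\y).$$
Let $\bv\in K$. Letting $t\to\infty$ shows that $\nabla^2g_\bv$ is positive semi-definite on $\R^n_+$. By Euler's identity,
\begin{equation}\label{eq:g}
d(d-1)g_\bv(\y)=\y^\top\nabla^2g_\bv(\y)\y\geq0\quad\mbox{for }\y\geq\0.
\end{equation}
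Hence $0\leq\bv^\top F(\x)=\q^\top\bv-g_\bv(\x)\leq0$. Thus $\bv^\top F(\x)=0$ and $g_\bv(\x)=0$. By (\ref{eq:g}) and semi-definiteness, $(d-1)\nabla g_\bv(\x)=\nabla^2g_\bv(\x)\x=\0$. These equalities are linear in $\bv$. So $F(\x+\bv)=F(\x)$ and $\bv^\top F(\x)=0$ for all $\bv\in\spn K$, as required.

(i) Let $\x$ be a solution of least norm. The subspace $\spn K$ is short. By Lemma \ref{le:lin}, the polyhedron $(\x+\spn K)\cap\R^n_+$ contains a vector of norm at most $C\dist(\x,\spn K)$. This vector is a solution, so $\|\x\|\leq C(1+\|\x\|)^{1/2}$, and the bound follows. The proof of Corollary \ref{co:alg} uses only such a bound and pseudo-monotonicity on $\R^n_+$.

(ii) Take $\q=\0$. Since $\0$ is a solution, every vector of $K$ is a solution. Conversely, applying (\ref{eq:M}) to all positive multiples of a solution shows that it lies in $K$. So $\A$ is an R$_0$-tensor if and only if $K=\{\0\}$. Since $\x^\top G(\x)\geq0$ on $\R^n_+$, the tensor is semi-positive. By Lemma \ref{le:Q}, R$_0$ implies Q, and Q implies S. If $K$ contains some $\bv\neq\0$, then $\bv^\top G\leq0$ on $\R^n_+$ by (\ref{eq:g}), and $\A$ is not an S-tensor. \qed

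\section{Perspectives}

The following questions about pseudo-monotone polynomial maps on $\R^n$ are not settled here.
\begin{itemize}
\item[(i)] The polynomial in Theorem \ref{th:bound} depends on $d$. Is there a bound $2^{\poly(L,d)}$, as there is for gradients of convex polynomials \cite{SSW}?
\item[(ii)] Corollary \ref{co:alg} assumes feasibility. Can feasibility be decided exactly in polynomial time?
\item[(iii)] Corollary \ref{co:alg} controls the residual. Can a vector within distance $\varepsilon$ of an exact solution be found in polynomial time?
\end{itemize}

\section{Conclusions}

For an analytic map that is pseudo-monotone on $\R^n$, feasibility of the complementarity problem is equivalent to solvability, and the solution set is a polyhedron. For rational polynomial maps of fixed degree, its vertices have singly exponential norm, and feasible problems can be solved approximately in polynomial time. The existence theorem and the bound fail for tensors under pseudo-monotonicity on the orthant alone. Under monotonicity on the orthant, solvable tensor problems still have solutions of singly exponential norm, a property that general quadratic problems lack.

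\begin{thebibliography}{99}

\bibitem{C64} Cottle, R.W.: Note on a fundamental theorem in quadratic programming. SIAM J. Appl. Math. 12, 663--665 (1964)

\bibitem{CPS} Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)

\bibitem{M74} Mor\'e, J.J.: Classes of functions and feasibility conditions in nonlinear complementarity problems. Math. Program. 6, 327--338 (1974)

\bibitem{K76} Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. 18, 445--454 (1976)

\bibitem{M77} Megiddo, N.: A monotone complementarity problem with feasible solutions but no complementary solutions. Math. Program. 12, 131--132 (1977)

\bibitem{G90} Gowda, M.S.: Affine pseudomonotone mappings and the linear complementarity problem. SIAM J. Matrix Anal. Appl. 11, 373--380 (1990)

\bibitem{SQ1} Song, Y., Qi, L.: Properties of tensor complementarity problem and some classes of structured tensors. arXiv:1412.0113

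\bibitem{G17} Gowda, M.S.: Polynomial complementarity problems. arXiv:1609.05267

\bibitem{SY} Song, Y., Yu, G.: Properties of solution set of tensor complementarity problem. J. Optim. Theory Appl. 170, 85--96 (2016). arXiv:1508.00069

\bibitem{SQ2} Song, Y., Qi, L.: Strictly semi-positive tensors and the boundedness of tensor complementarity problems. arXiv:1509.01327

\bibitem{SSW} Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440

\bibitem{R71} Rockafellar, R.T.: Ordinary convex programs without a duality gap. J. Optim. Theory Appl. 7, 143--148 (1971)

\bibitem{BHS} Bianchi, M., Hadjisavvas, N., Schaible, S.: On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone. J. Convex Anal. 10, 149--168 (2003)

\bibitem{Cr97} Crouzeix, J.-P.: Pseudomonotone variational inequality problems: existence of solutions. Math. Program. 78, 305--314 (1997)

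\bibitem{FP} Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

\bibitem{H52} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263--265 (1952)

\bibitem{Sch} Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)

\bibitem{AFSZ} Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432

\bibitem{ACZ} Ahmadi, A.A., Chaudhry, A., Zhang, J.: Higher-order Newton methods with polynomial work per iteration. Adv. Math. 452, 109808 (2024)

\end{thebibliography}

\end{document}
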